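# Greedy Trees Grown on One Irrelevant Attribute Have Few Safe Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruned decision trees have been observed to grow linearly with the training set. Elomaa and Kääriäinen offered an explanation for Reduced Error Pruning that rests on the *safe nodes* of a tree, the topmost nodes that have a leaf as a child. For one continuous attribute independent of a binary class, they proved that the unpruned tree has linearly many leaves. They conjectured that the number of safe nodes is linear too.

We show that the conjecture fails in this model when the tree is grown greedily, until its leaves are pure, by entropy, the Gini index, or any strictly concave criterion with continuous nonzero curvature near the class probability. With $t$ training examples, the number of safe nodes is at most $\exp((\log t)^\varepsilon)$ for every fixed $\varepsilon>0$, and it exceeds every fixed power of $\log t$. A single safe node holds almost the whole sample. All three statements hold with probability tending to one.

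Consequently, when the pruning set is proportional to the training set, the safe-node bound on the pruning probability tends to one for these trees instead of decreasing exponentially. The conjecture does hold in the model if splits are forced to be balanced.

## 1. Introduction

A decision tree learner first grows a tree that fits its training examples and then prunes the parts that appear to fit noise. Experiments show that pruning often falls short: the final tree keeps growing in proportion to the sample long after its accuracy has levelled off (Catlett, 1991; Oates & Jensen, 1997). Attempts to explain this have centred on *Reduced Error Pruning*, or REP (Quinlan, 1987). Working bottom-up, REP replaces a subtree by a leaf whenever this does not increase the error on a separate pruning set.

Elomaa and Kääriäinen (2001) bounded the probability that REP collapses a tree that fits pure noise. Their bound decreases exponentially in the number $k$ of safe nodes, provided that the number of pruning examples per safe node stays bounded. It explains the failure of pruning if $k$ is proportional to the number $t$ of training examples. They conjectured that it is, and gave two reasons. A tree fitted to one irrelevant continuous attribute has linearly many leaves, and entropy-based criteria are thought to favour balanced splits.

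We settle the question in that one-attribute model. Fix the class probability $p\in(0,1)$, and grow the tree greedily by entropy, the Gini index, or any other criterion described in Section 2. We prove that for all fixed $R,\varepsilon>0$,

$$(\log t)^R\;\le\;k\;\le\;\exp\big((\log t)^{\varepsilon}\big)$$

with probability tending to one. The upper bound also holds in expectation. Thus $k$ is smaller than every power of $t$, and the upper bound cannot be improved to a polylogarithmic one.

The reason is a race along the branch that always follows the larger child. Greedy splitting removes small pieces from the ends of a node, and each piece has some chance of being a leaf. We show that a leaf almost always appears before any sizeable piece is removed. The difficulty is that the labels in a node have been selected by all the splits above it. We describe this selection by a convex constraint and prove estimates that hold whatever the constraint is.

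Section 2 fixes the model, and Section 3 recalls the earlier analysis. Section 4 gives basic properties of the trees. Section 5 analyzes the split of one node. Section 6 counts the safe nodes and draws the consequences for REP. Sections 7 and 8 discuss related work and conclude.

## 2. The Greedy Growing Algorithm

### 2.1 Data and Splitting Criteria

Each of the $t$ independent training examples has one attribute, uniform on $[0,1)$. Its label is independent of the attribute and equals 1 with probability $p$ and 0 with probability $q=1-p$. After sorting by the attribute, the labels $y_1,\dots,y_t$ are still independent. Put $S_x=y_1+\dots+y_x$. We call the sequence of points $(x,S_x)$ the *path*.

A node is an interval $v=(a,b]$ of examples. It has size $|v|=b-a$ and class ratio $\mu_v=(S_b-S_a)/|v|$. A *cut* of $v$ is an integer $x$ with $a<x<b$, and its *gain* is

$$G_v(x)=|v|\,\phi(\mu_v)-(x-a)\,\phi(\mu_{(a,x]})-(b-x)\,\phi(\mu_{(x,b]}).$$

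We assume throughout that the criterion $\phi$ is continuous and strictly concave on $[0,1]$, and twice continuously differentiable near $p$ with $\phi''(p)<0$. This covers entropy, the Gini index, and the square-root criterion of Kearns and Mansour (1999). Rescaling $\phi$ does not change the tree, so we take $\phi''(p)=-1/(pq)$.

The *greedy tree* has root $(0,t]$. A node whose labels all agree is *pure* and becomes a leaf. Any other node is split at its leftmost cut of maximal gain. This gain is positive by strict concavity.

### 2.2 Safe Nodes

A node is *safe* if it has a leaf as a child and none of its proper ancestors does. This is equivalent to the definition of Elomaa and Kääriäinen (2001). Unless the root is a leaf, the safe nodes partition the sample.

Let $k(v)$ be the number of safe nodes of the subtree rooted at $v$, viewed as a tree of its own. Then $k(v)=0$ for a leaf and $k(v)=1$ for a parent of a leaf. Otherwise $k(v)$ is the sum of the values of the two children. We write $k$ for the value at the root.

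### 2.3 Notation

The *size* of a cut $x$ of an interval $J=(a,b]$ is $d_J(x)=\min(x-a,b-x)$, and its *scale* is $\log d_J(x)$. The *chord* of $J$ is the segment from $(a,S_a)$ to $(b,S_b)$. We put

$$B_J(x)=S_x-S_a-(x-a)\mu_J,\qquad V_J(x)=\frac{pq(x-a)(b-x)}{|J|},\qquad Z_J(x)=\frac{B_J(x)^2}{2V_J(x)}.$$

Here $B_J$ is the height of the path above the chord, and $Z_J(x)$ is the *score* of the cut. Note that $pq\,d_J/2\le V_J\le pq\,d_J$.

Logarithms are natural, and

$$L=\log t,\qquad \ell=\log L,\qquad g=\ell^6,\qquad Q=\lceil e^{\ell^5}\rceil.$$

A cut is *minor* if its size is less than $\ell^3$ and *major* otherwise.

The positive constants $c$ and $C$ depend only on $p$ and $\phi$ and may change from line to line. We always assume that $t$ is large. Terms $o(\cdot)$ refer to $t\to\infty$. They may depend on fixed exponents, but they are uniform over the nodes and conditioning events considered.

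## 3. Previous Work

Oates and Jensen (1999) showed, under assumptions on the distribution of the examples, that a single unpruned descendant prevents REP from pruning a node. Their argument applies down to the level of the shallowest leaf.

Elomaa and Kääriäinen (2001) introduced safe nodes in order to treat each branch separately. Suppose that the pruning set has a positive majority. By their Theorem 4, REP collapses the tree exactly when every safe subtree is pruned and no safe node receives a negative majority. For $n$ pruning examples and $p>1/2$, they used the second condition to bound the pruning probability by

$$\Phi\!\left(\frac{p-1/2}{\sqrt{pq}}\sqrt{\frac{2n}{k}}\right)^{k/2}, \tag{1}$$

where $\Phi$ is the standard normal distribution function. Ties and empty safe nodes are set aside in this bound. They refined it under the assumption that all safe nodes are equally likely to receive an example.

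Their Theorem 6 shows that, in the model of Section 2, a tree with pure leaves has at least $2pq(t-1)+1$ leaves in expectation. They noted that the proof does not carry over to safe nodes and left the growth of $k$ open. We know of no later estimate of $k$ for greedy trees.

## 4. Basic Properties of the Trees

We first confirm that balanced splits would give the conjectured behaviour. The following theorem is the only result in which the tree need not be greedy.

**Theorem 1** *Fix $0<\beta\le1/3$. With probability tending to one, every tree with pure leaves in which each child receives at least a fraction $\beta$ of its parent's examples has $\Omega(t)$ safe nodes.*

**Proof** Choose $j$ with $j(p^j+q^j)\le\beta/4$. Apply Chebyshev's inequality to the number of pure intervals of length $j$. With probability tending to one, these intervals cover at most $\beta t/2$ examples.

A safe node of size at least $j/\beta$ has a leaf child, so at least a fraction $\beta$ of its examples are covered. Such safe nodes therefore hold at most $t/2$ examples. The remaining examples fill at least $\beta t/(2j)$ safe nodes. □

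Call the sample *typical* if

- $|S_b-S_a-p(b-a)|\le2\sqrt{L(b-a)}$ for all $a<b$, and
- every interval of length $Q$ contains $r=\lceil\ell^4\rceil$ consecutive zeros.

Denote this event by $\mathcal T$. The first condition fails with probability at most $2t^{-6}$, by Hoeffding's inequality. The second fails with probability at most $t(1-q^r)^{\lfloor Q/r\rfloor}$. Hence $\mathbf{Pr}\{\mathcal T\}\ge1-t^{-3}$. In a typical sample, every interval $J$ satisfies

$$|B_J(x)|\le4\sqrt{L\,d_J(x)}. \tag{2}$$

The *history* of a node $v$ lists the nodes from the root down to $v$, together with the values of $S$ at their endpoints. We call $v$ *regular* if $|v|\ge e^g$ and some typical sample produces its history. Regularity depends on the history alone, and we never condition on $\mathcal T$.

A regular node has $|\mu_v-p|\le1/L$, so it is not a leaf. Its ancestors are regular too.

**Lemma 2** *There is a constant $\kappa$ such that $Z_v/\kappa\le G_v\le\kappa Z_v$ in every regular node $v$. Moreover, its cuts of scale at least $g$ satisfy*

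$$\min(G_v,\ell)=\min(Z_v,\ell)+o(\ell).$$

**Proof** Let $D(\mu',\mu)=\phi(\mu)+\phi'(\mu)(\mu'-\mu)-\phi(\mu')$. Then

$$G_v(x)=(x-a)D(\mu_{(a,x]},\mu_v)+(b-x)D(\mu_{(x,b]},\mu_v).$$

Replacing $D$ by $(\mu'-\mu)^2/(2pq)$ in this formula gives $Z_v(x)$. The ratio of these two functions extends to a positive continuous function on $[0,1]\times I$, where $I$ is a compact neighbourhood of $p$. This proves the first claim.

The ratio equals 1 at $(p,p)$. If the cut has scale at least $g$ and score at most $L$, both of its class ratios are $p+o(1)$, so $G_v=(1+o(1))Z_v$. If the score exceeds $L$, both minima equal $\ell$. □

**Lemma 3** *In a typical sample, follow a branch through nodes of size at least $e^g$, always passing to the larger child. Fewer than $2Q$ consecutive nodes of the branch are split by minor cuts.*

**Proof** Otherwise one end of the node, say the left, advances by at least $Q$ in moves shorter than $\ell^3$. It then passes a run of $\ell^4$ zeros, so one of the nodes being split begins with at least $\ell^4/2$ zeros.

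By Lemma 2, cutting off $\lceil\ell^4/2\rceil$ zeros gains at least $c\ell^4$. A minor cut gains at most $C\ell^3$, because $|B_v|\le d_v$. This contradicts the greedy choice. □

Next we describe what a history reveals about the labels. Let $\rho(v)$ be the scale of the cut that created $v$, and put $\rho=L$ at the root. Thus $e^{\rho(v)}\le|v|$.

**Lemma 4** *The history of $v=(a,b]$ determines a convex set $\mathcal K_v$ with the following properties.*

*(i) Given the history, the path over $v$ is uniformly distributed on the admissible paths. These are the paths with increments 0 or 1 that have the prescribed endpoints and whose other points lie in $\mathcal K_v$.*

*(ii) The open segment between any two points of an admissible path lies in $\mathcal K_v$.*

*(iii) Let $v$ be regular. Over one of the two halves of $(a,b)$, and on one side of the chord of $v$, the set $\mathcal K_v$ contains all points within vertical distance $c\,e^{\rho(v)/2}$ of the chord.*

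**Proof** For the root, take the whole plane. For a proper ancestor $u$ of $v$, let $\Gamma_u(x,s)$ be the gain that the cut $x$ of $u$ would have if $S_x=s$. Regard it as a function on the parallelogram of real points for which both class ratios lie in $[0,1]$. It vanishes on the chord of $u$. It is convex, because $(m,s)\mapsto m\phi(s/m)$ is concave.

Let $G^*_u>0$ be the gain of the cut chosen in $u$. Both $\Gamma_u$ and $G^*_u$ are determined by the history. Given the recorded values of $S$, that cut is chosen exactly when $\Gamma_u(x,S_x)<G^*_u$ to its left and $\Gamma_u(x,S_x)\le G^*_u$ to its right.

Let $\mathcal K_v$ be the intersection, over all $u$, of the set $\{\Gamma_u<G^*_u\}$ or $\{\Gamma_u\le G_u^*\}$, according to the side on which $v$ lies. Each condition involves only one point of the path, and all paths with the same endpoints are equally likely. This proves (i).

Any two points of an admissible path satisfy all the inequalities weakly. The left one also satisfies the strict inequalities strictly. Convexity gives (ii).

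For (iii), let $u$ be the parent of $v$ and $x$ its chosen cut. Put $h=|B_u(x)|$. The cut after the first example of $u$ has score at least $c$. Lemma 2 therefore gives

$$c\le G^*_u\le Ch^2/e^{\rho(v)}.$$

The open chord of $u$ lies in $\mathcal K_u$, and $\Gamma_u$ vanishes on it, so it lies in $\mathcal K_v$. So does the open chord of $v$, and hence so does everything between the two chords. Their vertical distance falls linearly from $h$ at $x$ to zero at the other end of $v$. It is at least $h/2$ over the half of $v$ next to $x$. □

We call the strip in (iii) the *room* of $v$. Section 5 uses only Lemmas 2 and 4 and the convexity of the gain. These properties are preserved by reversing the examples or exchanging the classes. We may therefore assume there that $v=(0,m]$ and that its room lies below the left half of its chord.

## 5. A Probabilistic Analysis of One Split

All probabilities in this section are conditional on the history of a regular node $v$.

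### 5.1 Probabilistic Preliminaries

A *free bridge* $\widetilde B$ of length $m$ and ratio $\mu$ is the height above the chord for a uniformly random ordering of $\mu m$ ones and $(1-\mu)m$ zeros. We use three standard facts.

First, for $\lambda>0$ and either sign,

$$\mathbf{Pr}\{\max_x\,\pm\widetilde B(x)\ge\lambda\}\le2e^{-\lambda^2/(4m)}. \tag{3}$$

Indeed, $\widetilde B(x)/(m-x)$ is a martingale (Serfling, 1974), and its increments are at most $2/m$ in absolute value for $x\le m/2$. Apply Azuma's maximal inequality, and reverse the order for the other half.

Second, $\widetilde B(x)$ is a centred hypergeometric variable with variance $\sigma^2=\mu(1-\mu)x(m-x)/(m-1)$. The Berry–Esseen theorem for finite populations (Höglund, 1978) gives

$$\sup_\lambda\big|\mathbf{Pr}\{\widetilde B(x)\le\lambda\sigma\}-\Phi(\lambda)\big|\le C/\sigma. \tag{4}$$

Third, subsets of a finite distributive lattice satisfy $|\mathcal X||\mathcal Y|\le|\mathcal X\vee\mathcal Y||\mathcal X\wedge\mathcal Y|$ (Daykin, 1977). Paths form a distributive lattice under pointwise maximum and minimum. Suppose that nonempty finite sets of paths satisfy $\mathcal A\wedge\mathcal B\subseteq\mathcal A$ and $\mathcal A\vee\mathcal B\subseteq\mathcal B$. For an increasing event $E$, taking $\mathcal X=\mathcal A\cap E$ and $\mathcal Y=\mathcal B$ gives

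$$\frac{|\mathcal A\cap E|}{|\mathcal A|}\le\frac{|\mathcal B\cap E|}{|\mathcal B|}. \tag{5}$$

### 5.2 Bounding the Best Score

We begin by comparing any piece of the constrained path with a free bridge.

**Lemma 5** *Let $J\subseteq v$ be an interval. Condition also on the path outside $J$ and at its endpoints, and let $\widetilde B$ be the free bridge of length $|J|$ and ratio $\mu_J$.*

*(i) For every increasing set $E$ of functions and either sign,*

$$\mathbf{Pr}\{\pm B_J\in E\}\le2\,\mathbf{Pr}\{\pm\widetilde B+4\sqrt{|J|}\in E\}.$$

*In particular, $\mathbf{Pr}\{\max|B_J|\ge\lambda\sqrt{|J|}\}\le Ce^{-c\lambda^2}$.*

*(ii) Suppose that $\mathcal K_v$ contains all points at most $h$ below the open chord of $J$. Then for every decreasing set $E$,*

$$\mathbf{Pr}\{B_J\in E\}\ge\mathbf{Pr}\{\widetilde B\in E\}-2e^{-h^2/(4|J|)}.$$

**Proof** Let $\mathcal A$ be the set of admissible pieces over $J$. The path is uniform on $\mathcal A$.

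For (i), raise both endpoints by $\lceil3\sqrt{|J|}\rceil$. Let $\mathcal B$ consist of the paths between the raised endpoints that never go below the original chord. By (3), at least half of all paths between these endpoints belong to $\mathcal B$.

Clearly $\mathcal A\vee\mathcal B\subseteq\mathcal B$. Taking the minimum with a path of $\mathcal B$ either leaves a point of an admissible piece unchanged or lowers it, at most to the chord. By Lemma 4(ii) and convexity, $\mathcal A\wedge\mathcal B\subseteq\mathcal A$. Now apply (5). The other sign is symmetric, and the tail bound follows from (3).

For (ii), keep the endpoints, and let $\mathcal B$ consist of the paths that never go more than $h$ below the chord. The same two inclusions hold. Applying (5) to the complement of $E$ gives

$$\mathbf{Pr}\{B_J\in E\}\ge\mathbf{Pr}\{\widetilde B\in E\mid\widetilde B\ge-h\},$$

and (3) finishes the proof. □

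The next two lemmas show that the best score among $W$ consecutive scales is about $\log W$. It matters later that their exponents match.

**Lemma 6** *Let $W\ge1$ and $\theta\ge0$. The probability that some cut of $v$ with scale in $[s,s+W]$ has score at least $\theta$ is*

*(i) at most $CWe^{-c\theta}$, and*

*(ii) at most $We^{-\theta+o(\ell)}$ if $s\ge g$ and $\theta\le\ell$.*

**Proof** Fix an integer $1\le r\le m$. Put $r_j=\min(2^jr,m)$, up to the first index at which $r_j=m$. Let $J_j=(0,r_j]$ and $\xi_j=\max|B_{J_j}|/\sqrt{r_j}$. For $x\le r$,

$$B_v(x)=B_{J_0}(x)+x\sum_{j\ge1}\frac{B_{J_j}(r_{j-1})}{r_{j-1}},\qquad\text{so}\qquad |B_v(x)|\le2\sqrt r\sum_{j\ge0}2^{-j/2}\xi_j.$$

Apply Lemma 5(i) to the events $\xi_j\ge c\lambda(j+1)$ and sum over $j$. Treating the right end in the same way, we obtain

$$\mathbf{Pr}\Big\{\max_{d_v(x)\le r}|B_v(x)|\ge\lambda\sqrt r\Big\}\le Ce^{-c\lambda^2}. \tag{6}$$

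A union bound over $O(W)$ geometrically spaced values of $r$ proves (i).

For (ii), we may assume $\theta\ge\ell^{3/4}$ and consider only the left half of $v$. Fix a cut $x$ with $e^g\le x\le m/2$. Put $x'=\min(m,\lceil x\sqrt\ell\rceil)$ and $J=(0,x']$. Then

$$B_v(x)=B_J(x)+\frac{x}{x'}B_v(x'). \tag{7}$$

By (6), $|B_v(x')|\le C\sqrt{x'\ell}$ except with probability $e^{-\ell}$. When this holds, the last term of (7) is at most $C\ell^{1/4}\sqrt x$ in absolute value; it is zero if $x'=m$. Also $\mu_J=p+O(1/L)$. The free bridge over $J$ thus has variance between $cx$ and $(1+O(1/L))V_v(x)$ at $x$.

For $\lambda=\sqrt{2\theta}-O(1)$, Lemma 5(i) and (4) now give

$$\mathbf{Pr}\{|B_v(x)|\ge\lambda\sqrt{V_v(x)}\}\le e^{-\ell}+4\Phi(-\lambda+C\ell^{1/4})+Ce^{-g/2}\le e^{-\theta+o(\ell)}. \tag{8}$$

Cover the cuts in question by a grid of $O(W\ell^2)$ of them, including the first and the last, with $x_j<x_{j+1}\le(1+\ell^{-2})x_j$. By Lemma 5(i), the path over $(x_j,x_{j+1}]$ stays within $\sqrt{x_j}$ of its chord except with probability $Ce^{-c\ell^2}$.

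If it does, a score of at least $\theta$ in this interval forces $|B_v|\ge(\sqrt{2\theta}-C)\sqrt{V_v}$ at one of its ends. A union bound using (8) proves (ii). □

**Lemma 7** *Let $0\le\theta\le\ell$ and $g\le W\le\rho(v)-g$. Except with probability $\exp(-We^{-\theta-o(\ell)})$, some cut of $v$ with scale at least $\rho(v)-W$ has score at least $\theta$.*

**Proof** Put $d=e^{\rho(v)}$ and $x_j=\lfloor dL^{-j}\rfloor$ for $1\le j\le W/\ell-1$. All these cuts have scale at least $\rho(v)-W$. We examine them in order, revealing the path from right to left.

Suppose that the path is known from $x_j$ onwards and that $Z_v(x_j)<\theta$. Let $J=(0,x_j]$. Since $|B_v(x_j)|\le\sqrt{\ell x_j}$, we have $\mu_J=p+O(1/L)$, and the chords of $J$ and $v$ are within $o(\sqrt d)$ of each other. The room of $v$ therefore lets us apply Lemma 5(ii) with $h=c\sqrt d$. Its error term is at most $2e^{-cL}$.

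Use (7) with $x=x_{j+1}$ and $x'=x_j$. The last term is at most $\sqrt{x_{j+1}}$ in absolute value. The free bridge has variance $(1+O(1/L))V_v(x_{j+1})$ at $x_{j+1}$. By (4), the conditional probability that $Z_v(x_{j+1})\ge\theta$ is at least

$$\Phi(-\sqrt{2\theta}-C)-Ce^{-g/2}-2e^{-cL}\ge e^{-\theta-o(\ell)}.$$

There are at least $W/(2\ell)$ such trials. □

### 5.3 The Probability of Creating a Leaf

**Lemma 8** *There is a constant $A>0$ such that, if $e^{\rho(v)}\ge\ell^3$, then $v$ has a leaf as a child with probability at least $L^{-A}$.*

**Proof** By Lemma 6(i) with $W=L$, there is a constant $C_1$ such that at least half of the admissible paths have all scores at most $C_1\ell$. Take such a path.

Let $j=\lceil C_2\ell\rceil$ and $r=\lceil2j/q\rceil$, where $C_2$ is a sufficiently large constant. Since $|B_v(r)|\le\sqrt{C_1\ell r}$, there are at least $j$ zeros among the first $r$ labels. Take the shortest prefix containing $j$ zeros, and move its zeros to the front.

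This only lowers the path, and the lowered points are at most $r$ below the chord. The room has depth at least $c\ell^{3/2}>r$. Hence the new path is admissible.

In the new path, the cut at $j$ has gain at least $cj$, which exceeds $\kappa C_1\ell$ by the choice of $C_2$. Cuts at or after the end of the prefix keep their old gains, which are at most $\kappa C_1\ell$. Between $j$ and the end of the prefix the path is straight, so by convexity the gains there are smaller than at $j$. Every best cut therefore lies at or before $j$ and creates a pure child.

Only the first $r$ labels have changed, so at most $2^r$ paths have the same image. The probability of a leaf child is thus at least $2^{-r-1}\ge L^{-A}$. □

## 6. The Number of Safe Nodes

By Lemma 8, a branch meets a leaf within polylogarithmically many major cuts. We now show that this many cuts are too few to remove any sizeable piece from a node.

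### 6.1 Following the Larger Child

Fix $0<\varepsilon<1/2$. Call a node $v$ *$\varepsilon$-fresh* if it is regular and

$$M:=\log|v|\ge L^\varepsilon,\qquad \rho(v)\ge M/2.$$

In this subsection we condition on the history of such a node. Since $\varepsilon\ell\le\log M\le\ell$, both $e^{o(\ell)}$ and $g^2$ are $M^{o(1)}$.

Put $v_0=v$. *Step* $i\ge1$ splits $v_{i-1}$ into a larger child $v_i$ and a smaller child $v_i'$. In a tie the left child counts as larger. Let $s_i=\rho(v_i)$, so that $s_i$ is the scale of step $i$ when $i\ge1$. Let $\mathcal F_i$ be the history of $v_i$.

A step is *big* if its scale is at least $M-M^{1-\varepsilon}$. It is *$\alpha$-weak* if its gain is at most $\alpha\log M$. Put $N=\lceil L^{A+2}\rceil$. We stop at the first index $\tau\ge1$ such that

- step $\tau$ is big, or
- step $\tau$ is the $N$th major step, or
- $v_\tau$ is not regular.

Creating a leaf does not stop the process. Given $\mathcal F_i$, the results of Section 5 apply to $v_i$ whenever $i<\tau$.

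**Lemma 9** *(i) We have $\tau\le e^g/L^2$. In a typical sample, $v_\tau$ is regular.*

*(ii) Let $i\le j<\tau$ and $s\ge2g$, and suppose that steps $i+1,\dots,j$ have scales less than $s-g$. Then every cut $x$ of $v_i$ with scale at least $s$ is a cut of $v_j$. Its scale there is smaller by at most 1, and*

$$\min(G_{v_j}(x),\ell)=\min(Z_{v_i}(x),\ell)+o(\ell).$$

**Proof** The history of $v_{\tau-1}$ is produced by some typical sample. Fewer than $N$ of the first $\tau-1$ steps are major, so Lemma 3 gives $\tau\le2QN\le e^g/L^2$. These steps are not big, so together they remove $o(|v|)$ examples. Hence $|v_\tau|\ge|v|/3\ge e^g$, which proves (i).

In (ii), at most $e^s/L^2$ examples are removed. Thus $d(x)$ and $V(x)$ change by factors $1+O(L^{-2})$.

The difference $B_{v_i}-B_{v_j}$ is affine on $v_j$ and equals $B_{v_i}$ at the ends of $v_j$. These two values are determined by the history of the regular node $v_j$, so they obey (2). The difference is therefore at most $4\sqrt{e^s/L}$ in absolute value. It follows that

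$$\sqrt{Z_{v_j}(x)}=(1+o(1))\sqrt{Z_{v_i}(x)}+o(1).$$

Lemma 2 completes the proof. □

The plan is as follows. A big step lies in a narrow range of scales, so it is unlikely to occur without a weak step (Lemma 10). Before a weak step can be taken, the better cuts at many scales must be used up. This takes many steps that are almost as weak (Lemma 11). Repeating the last argument produces more than $N$ major steps.

For $i<\tau$, let $\nu(i,s)$ be the first index $j>i$ with $s_j\ge s$ or $j=\tau$.

**Lemma 10** *Fix $0<\gamma<\beta<1$. Let $i<\tau$, let $s\ge M/8$ be determined by $\mathcal F_i$, and put $j=\nu(i,s)$. Call the pair $(i,s)$ bad if $s\le s_j\le s+2M^\gamma$ and no step in $(i,j]$ is both $\beta$-weak and of scale at least $s-g^2$. Given $\mathcal F_i$, the pair is bad with probability $o(1)$.*

**Proof** Let $i\le h<\tau$ and $s-g^2\le s'\le s$. Suppose that step $\nu(h,s'-g)$ has scale in $[s',s+2M^\gamma]$ and is not $\beta$-weak. By Lemma 9(ii), $v_h$ already has a cut with scale in $[s',s+2M^\gamma+1]$ and score at least $\beta\log M-o(\ell)$. By Lemma 6(ii), the probability of this given $\mathcal F_h$ is at most

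$$\eta=M^{\gamma-\beta+o(1)}=o(1).$$

Let $j^*$ be the first step after $i$ that is $\beta$-weak and has scale at least $s-g^2$, or $j$ if that comes earlier. For $0\le r\le\lfloor g\rfloor$, let $X_r$ count the steps in $(i,j^*]$ that are not $\beta$-weak and have scale in $[s-rg,s+2M^\gamma]$. A bad pair has $X_0\ge1$. All counted steps are major, so $X_r\le N$.

Let $r<\lfloor g\rfloor$, and let step $h'$ be counted by $X_r$. Take the last index $h\in[i,h')$ such that $h=i$ or $s_h\ge s-(r+1)g$. Then $h'=\nu(h,s-(r+1)g)$. If $h\ne i$, then $h<j^*$ implies that step $h$ has scale less than $s$ and is not $\beta$-weak. So $h$ is counted by $X_{r+1}$.

Whether $h$ precedes $j^*$ and is counted is determined by $\mathcal F_h$. Summing the estimate of the first paragraph over $h$ gives

$$\mathbf EX_r\le\eta\,(1+\mathbf EX_{r+1}).$$

Hence $\mathbf EX_0\le\eta/(1-\eta)+\eta^{\lfloor g\rfloor}N=o(1)$. □

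**Lemma 11** *Fix $0<\alpha<\beta<1-\varepsilon/2$, and put $\Lambda=M^{1-\varepsilon/4}$. The following holds with probability $1-o(1)$ for all $0\le i<j\le\tau$ simultaneously. If $s_i\ge M/4$ and step $j$ is $\alpha$-weak, then at least $M^{\varepsilon/4}$ steps strictly between $i$ and $j$ are $\beta$-weak and have scale at least $s_i-2\Lambda$.*

**Proof** Choose $\alpha<\alpha'<\gamma<\beta$ and put $w=M^\gamma$. We exclude two unlikely events.

First, consider an index $h<\tau$ with $s_h\ge M/5$. By Lemma 7, $v_h$ has a cut of scale at least $s_h-w+g$ and score at least $\alpha'\log M$, except with conditional probability $\exp(-M^{\gamma-\alpha'-o(1)})$. There are at most $N$ such indices, so with probability $1-o(1)$ all of them have such a cut.

By Lemma 9(ii), this cut remains available, with gain above $\alpha\log M$, as long as the steps have scales below $s_h-w$. Therefore

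$$\text{no step in }\big(h,\nu(h,s_h-w)\big]\text{ is }\alpha\text{-weak}. \tag{9}$$

Second, start a chain from each $i<\tau$ with $s_i\ge M/4$. Put $i_0=i$, and define

$$i_{r+1}=\nu(i_r,s_{i_r}-w)$$

as long as $i_r<\tau$ and $s_{i_r}\ge s_i-\Lambda$. Call $(i_r,i_{r+1}]$ a *link*. The link is bad if $(i_r,s_{i_r}-w)$ is bad in the sense of Lemma 10.

Badness is determined at the end of a link, and it has conditional probability at most some $\eta'=o(1)$ at the start. Consider the event that, for some $m\ge\Lambda/w$, at least $m/4$ of the first $m$ links are bad. Its probability is at most

$$\sum_{m\ge\Lambda/w}2^m(\eta')^{m/4}\le2^{1-\Lambda/w}.$$

Since $\Lambda/w\ge M^{\varepsilon/4}$, we may exclude this event for all of the at most $N$ chains.

Now let step $j\le\tau$ be $\alpha$-weak, with $j>i$. By (9), it lies in no link of the chain from $i$. That chain therefore ends at some $i_m<j$, and it does so because $s_{i_m}<s_i-\Lambda$.

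Each link lowers the scale by at most $w$, so $m>\Lambda/w$. The total change is negative, so fewer than $m/2$ links raise the scale by more than $w$. At least $m/4$ links therefore change the scale by at most $w$ and are not bad.

Each of these links contains a $\beta$-weak step of scale at least $s_i-\Lambda-w-g^2\ge s_i-2\Lambda$. Finally, $m/4\ge M^{\varepsilon/4}$ because $\gamma<1-\varepsilon/2$. □

**Theorem 12** *Given the history of an $\varepsilon$-fresh node:*

*(i) With probability $1-o(1)$, none of the steps $1,\dots,\tau$ is big or $(1-3\varepsilon/4)$-weak.*

*(ii) The probability that step $\tau$ is the $N$th major step and that none of the steps $1,\dots,\tau$ creates a leaf is at most $t^{-2}$.*

**Proof** Choose an integer $r>4(A+2)/\varepsilon^2$ and exponents

$$1-3\varepsilon/4=\alpha_0<\alpha_1<\dots<\alpha_r<1-\varepsilon/2.$$

With probability $1-o(1)$, Lemma 11 holds for each consecutive pair of them.

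Suppose that there is an $\alpha_0$-weak step. Taking $i=0$ in Lemma 11 gives at least $M^{\varepsilon/4}$ steps that are $\alpha_1$-weak and have scale at least $M/2-2\Lambda$. Apply the lemma again between each two consecutive ones, and continue in this way.

Each round multiplies the number of steps by at least $M^{\varepsilon/4}/2$. The scales stay above $M/2-2r\Lambda\ge M/4$. After $r$ rounds there are at least $(M^{\varepsilon/4}/2)^r>N$ major steps before $\tau$, which is impossible.

If step $\tau$ is big and no step is $\alpha_0$-weak, then $(0,M-M^{1-\varepsilon})$ is a bad pair for $\gamma=1-\varepsilon$ and $\beta=\alpha_0$. Lemma 10 completes the proof of (i).

For (ii), apply Lemma 8 to $v_0$ and to the node reached by each major step before $\tau$. The event requires $N$ successive failures. Its probability is at most $(1-L^{-A})^N\le e^{-L^2}$. □

### 6.2 Bounding the Number of Safe Nodes

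**Theorem 13** *In the model of Section 2, for every fixed $\varepsilon>0$ and all sufficiently large $t$, the greedy tree satisfies*

$$\mathbf Ek\le\exp\big((\log t)^\varepsilon\big).$$

*The same bound holds for $k$ with probability tending to one.*

**Proof** We may assume $\varepsilon<1/2$. Let $f(z)$ be the largest value of $\mathbf E[k(v)\mathbf 1_{\mathcal T}\mid\text{history of }v]$ over all histories with $\log|v|\le z$ and $\rho(v)\ge\frac12\log|v|$. The function $f$ is nondecreasing, and $f(z)\le e^z$.

Take such a history with $M=\log|v|\ge L^\varepsilon$. If no typical sample produces it, the expectation is zero. Otherwise $v$ is $\varepsilon$-fresh. Let $E$ be the event of Theorem 12(ii). In a typical sample, Lemma 9(i) and the recursion of Section 2.2 give

$$k(v)\le1+t\,\mathbf 1_E+\sum_{i\le\tau,\ i\text{ not big}}k(v_i')+\mathbf 1_{\{\tau\text{ big}\}}\big(k(v_\tau)+k(v'_\tau)\big).$$

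A smaller child has $\rho(v_i')=\log|v_i'|$, and both children of a big step have $\rho\ge M/2$. All nodes on the right are therefore covered by the definition of $f$. Conditioning on their histories and using Theorem 12, we obtain

$$\mathbf E[k(v)\mathbf 1_{\mathcal T}\mid\text{history of }v]\le2+e^gf(M-M^{1-\varepsilon})+\tfrac12f(M).$$

The function $z-z^{1-\varepsilon}$ is increasing for $z\ge1$. Hence, for $z\ge L^\varepsilon$,

$$f(z)\le\max\big\{e^{L^\varepsilon},\ 4+2e^gf(z-z^{1-\varepsilon})\big\}.$$

By concavity, $(z-z^{1-\varepsilon})^\varepsilon\le z^\varepsilon-\varepsilon$. Starting from $z=L$, the argument thus falls below $L^\varepsilon$ within $L^\varepsilon/\varepsilon$ iterations. Therefore

$$\mathbf Ek\le f(L)+t^{-2}\le e^{L^\varepsilon}(3e^g)^{L^\varepsilon/\varepsilon}+1\le\exp(L^{2\varepsilon}).$$

As $\varepsilon$ is arbitrary, this proves the first claim. The second follows from Markov's inequality applied with a smaller $\varepsilon$. □

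**Corollary 14** *For every fixed $\varepsilon>0$, with probability tending to one, a single safe node of the greedy tree contains all but $t\exp(-(\log t)^{1-\varepsilon})$ of the training examples.*

**Proof** Assume $\varepsilon<1/2$. In a typical sample the root is $\varepsilon/2$-fresh. By Lemma 9(i) and Theorem 12, with probability $1-o(1)$ no step up to $\tau$ is big and one of them creates a leaf. The node split by the first such step is safe. The earlier steps remove at most $e^g\,t\exp(-L^{1-\varepsilon/2})$ examples. □

The same analysis limits how far Theorem 13 can be strengthened.

**Theorem 15** *In the model of Section 2, for every fixed $R$, the greedy tree has $k\ge(\log t)^R$ with probability tending to one.*

**Proof** Start from an $\varepsilon$-fresh node, and let $i<\tau$. By Lemmas 2 and 6, given $\mathcal F_i$:

(a) The probability that $v_i$ has a cut of scale at most $g$ and gain above $\frac12\log M$ is at most $CgM^{-c}\le M^{-2\delta}$. Here $0<\delta<1$ depends only on $p$ and $\phi$.

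(b) The probability that $v_i$ has a cut of scale in $[g,M^{1-\varepsilon}]$ and gain above $(1-3\varepsilon/4)\log M$ is at most $M^{-\varepsilon/4+o(1)}$.

We prove by induction on $r$ that, for every $\varepsilon$ and uniformly over $\varepsilon$-fresh nodes,

$$\mathbf{Pr}\{\mathcal T\text{ and }k(v)<M^{r\delta/2}\mid\text{history of }v\}=o(1).$$

For $r=0$ this holds because $v$ is not a leaf. Assume it for $r$. Decreasing $\varepsilon$ preserves freshness, so we may suppose that $r\varepsilon<1$. Put $m=\lceil M^\delta\rceil$. We work on $\mathcal T$ and discard events of probability $o(1)$.

By Lemma 9(i) and Theorem 12(i), we have $\tau\ge N\ge m$, and the first $m$ steps all have gain above $(1-3\varepsilon/4)\log M$. By (a) and a union bound, their scales all exceed $g$. Pure intervals of a typical sample have length $O(L)$, so none of these steps creates a leaf. Hence

$$k(v)\ge k(v_1')+\dots+k(v_m').$$

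By (b) and Markov's inequality, at least $3m/4$ of the steps have scale at least $M^{1-\varepsilon}$. Their smaller children are $\varepsilon/2$-fresh. By the inductive hypothesis and Markov's inequality, at most $m/4$ of these children have fewer than $M^{(1-\varepsilon)r\delta/2}$ safe nodes. Thus

$$k(v)\ge\tfrac12M^{\delta+(1-\varepsilon)r\delta/2}\ge M^{(r+1)\delta/2}.$$

This completes the induction. Apply it to the root with $r\delta/2\ge R$. □

### 6.3 Implications of the Analysis

We can now evaluate the safe-node analysis of REP on greedy trees.

**Corollary 16** *Let $p>1/2$. Prune the greedy tree of Section 2 with $n$ independent examples from the training distribution, and fix $\varepsilon>0$.*

*(i) If $n\ge\exp((\log t)^\varepsilon)$, the bound (1) tends to 1 in probability.*

*(ii) For every $n$, the probability, given the tree, that no safe node receives a negative majority is at least $2^{-k}$. With probability tending to one, this is at least $\exp(-\exp((\log t)^\varepsilon))$.*

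**Proof** Since $1-\Phi(\lambda)\le e^{-\lambda^2/2}$ for $\lambda\ge0$, the quantity (1) is at least $1-ke^{-cn/k}$. Theorem 13 with exponent $\varepsilon/2$ gives (i).

For (ii), condition also on the attribute values of the pruning examples. Each safe node then avoids a negative majority with probability at least $1/2$, independently of the others. Apply Theorem 13 again. □

Part (i) includes the usual case in which $n$ is proportional to $t$. Part (ii) shows that sharper probability estimates cannot restore the intended conclusion. No argument based only on the majorities in the safe nodes can prove a bound $\exp(-t^c)$, for any $c>0$, on the pruning probability of these trees.

The assumption that pruning examples spread uniformly over the safe nodes fails as well. By Corollary 14 and the Glivenko–Cantelli theorem, one safe node has probability mass $1-o(1)$, although by Theorem 15 there are many others.

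### 6.4 Limitations of the Analysis

Our results do not show that REP prunes these trees successfully. The subtrees below the safe nodes must also be pruned, and one of them contains almost the entire sample. The results also do not affect the variant of REP that may relabel original leaves. As Elomaa and Kääriäinen (2001) observe, leaves play the role of safe nodes in that variant.

The proofs use a single ordering of the examples, so they do not cover several attributes. They are asymptotic, with $p$ and $\phi$ fixed, and give no useful numerical bounds at practical sample sizes.

## 7. Related Work

The tendency of impurity criteria to cut near the ends of an irrelevant attribute is known as *end-cut preference* (Breiman, Friedman, Olshen, & Stone, 1984; Ishwaran, 2015). It is consistent with Breiman's (1996) finding that entropy favours balance, which concerns the best way to distribute given classes between two children. The growth of the best score with the number of scales goes back to Darling and Erdős (1956), who treated unconstrained sums.

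The closest quantitative results are those of Cattaneo, Klusowski, and Tian (2022) and Cattaneo, Klusowski, and Yu (2026). They show that the root split on noise is highly unbalanced with nonvanishing probability, and they derive lower bounds on estimation error. Xu, Cai, and Tan (2026) extend this form of end-cut preference to weak signals. Counting safe nodes requires estimates that remain valid after an arbitrary sequence of earlier splits.

Several of our tools have earlier sources. Convexity of the gain underlies the boundary-point theorems of Fayyad and Irani (1992) and Elomaa and Rousu (1999). Conditioning on a selected branch is used in selective inference. In particular, Nakamura (2026) shows for Gini trees that the labels in a node are uniform over the configurations that reproduce its branch. Lemma 4 adds the convex geometry of these configurations for one attribute. Resampling a piece of a constrained path and comparing it monotonically with a free bridge is a technique from the study of line ensembles (Corwin & Hammond, 2014).

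## 8. Conclusion

On one irrelevant continuous attribute, a fully grown greedy tree has linearly many leaves but only $\exp((\log t)^{o(1)})$ safe nodes. Their number still exceeds every power of $\log t$. The linear-growth conjecture is correct in this model for balanced splits, but entropy and the Gini index create a leaf before they divide the sample appreciably. An explanation of REP's behaviour on such trees must therefore examine what happens below the safe nodes.

The exact order of the number of safe nodes remains open, as does the case of several attributes.
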